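# Stochastic Three-Composite Convex Minimization with the Optimal Noise Term for Every Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

For minimizing $f(x)+g(x)+h(Ax)$ from $K$ stochastic gradients of $f$, the best known bound on the expected primal-dual gap has leading term $\sigma R/\sqrt K$. We replace this term by one that is optimal, up to an absolute constant, for each regularizer $g$ separately. Given a bound on the noise covariance, the new term is a *Gaussian modulus* of $g$, with a remainder that is $O(1/K)$ under a fourth-moment condition. Given only a bound on the variance, it is the modulus of smoothness of $g^*$. Both results keep the accelerated deterministic terms. We prove matching lower bounds for every $g$ with bounded domain.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ f(x)+g(x)+h(Ax),\qquad f(x)=\mathbb E_\xi F(x,\xi).\tag{1}$$

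The matrix $A\in\mathbb R^{m\times d}$ has norm $B>0$. The functions $g,h$ are closed, convex and proper (CCP), and are accessed through proximal maps. The function $f$ is convex with $L$-Lipschitz gradient, and is accessed through unbiased stochastic gradients of variance at most $\sigma^2$.

Let $R$ and $R_y$ be the radii of the primal and dual comparison sets. The main theorem of Zhao and Cevher [1] gives an expected gap of $O(LR^2/K+BRR_y/K+\sigma R/\sqrt K)$, with an extra logarithm if $K$ is unknown. Zhao, Haskell and Tan [2] improved this to

$$O\Big(\frac{LR^2}{K^2}+\frac{BRR_y}{K}+\frac{\sigma R}{\sqrt K}\Big).\tag{2}$$

In terms of these parameters alone, (2) is optimal. However, its dominant term describes $g$ only by a radius and the noise only by a variance. We determine what that term should be for a given $g$.

### 1.1 Related Works

The rate (2) extends that of Chen, Lan and Ouyang [3]. Recent work separates the costs of the different oracles [4] and finds exact worst-case bounds for stochastic gradient descent [5, 6]. The leading term in these results is still $\sigma R/\sqrt K$. Directional noise bounds are studied for the Euclidean ball in [7].

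Mirror descent [8] adapts to geometry through a norm, and is near-optimal when gradients are constrained only by a norm [9, 10]. Section 5 gives an example where every choice of norm leaves the standard bound polynomially worse than ours. On the simplex, second-order regret bounds [11] capture a related effect.

Without the linear operator, faster rates are known under uniform convexity of power type [12, 13]. Local moduli appear in [14], and Gaussian widths govern mean estimation in general norms [15]. To our knowledge, no earlier result determines the noise term of the gap for arbitrary $g$.

### 1.2 Saddle-point reformulation

Problem (1) has the Lagrangian $\mathcal L(x,y)=f(x)+g(x)+\langle Ax,y\rangle-h^*(y)$. As in [1], accuracy is measured by

$$G_{X,Y}(\bar x,\bar y)=\sup_{y\in Y}\mathcal L(\bar x,y)-\inf_{x\in X}\mathcal L(x,\bar y).$$

We write $G$ when $X=\operatorname{dom}g$ and $Y=\operatorname{dom}h^*$. Expectations are always taken after the supremum and infimum.

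### 1.3 Main Contributions

Let $\Sigma$ bound the noise covariance, let $Z\sim N(0,\Sigma)$, and let $W=\mathbb E\sup_{u\in\operatorname{dom}g}\langle Z,u\rangle$ be the Gaussian width of the domain. The moduli $\omega_g$ and $\rho_g$ are defined in Section 2.1.

- Theorem 1 gives the noise term $\omega_g(1/K)\le W/\sqrt K$, plus an explicit remainder. It needs neither the horizon nor bounded domains, and it contains (2) as a special case. Iteration $k$ uses $k$ parallel proximal evaluations of $g$.
- Theorem 2 removes that extra cost for bounded domains and Gaussian-dominated noise. With $n$ calls to each oracle, the gap is $O(W/\sqrt n)$ plus terms of order $(\log n)/n$.
- Theorem 3 uses only the noise assumption and the per-iteration cost of [1]. Its noise term is $\rho_g(\sigma/\sqrt K)$, which on bounded domains never exceeds $\sigma R/\sqrt K$.
- Theorem 4 shows that both moduli are optimal for every $g$ with bounded domain.

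We do not claim that the two deterministic terms are optimal for each individual $g$. Numerical constants are not optimized.

**Notation.** Norms are Euclidean, $R_X=\sup_{x\in X}\|x-x^0\|$ and $R_Y=\sup_{y\in Y}\|y-y^0\|$. We write $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. In theorem and corollary statements, $O(\cdot)$ hides only absolute constants. Labels starting with "S" refer to the supplement, which contains all proofs.

## 2 Algorithm

### 2.1 Preliminaries

Fix $\Sigma\succeq0$ and put $T_t\varphi(s)=\mathbb E\varphi(s+\sqrt tZ)$. The *Gaussian modulus* of $g$ is

$$\omega_g(t)=\sup_{s\in\operatorname{dom}g^*}\big[T_tg^*(s)-g^*(s)\big].$$

With $J(u,u')=\frac12g(u)+\frac12g(u')-g(\frac{u+u'}2)$, define also

$$\rho_g(r)=\sup_{u,u'\in\operatorname{dom}g}\Big[\frac r2\|u-u'\|-J(u,u')\Big].$$

This is the classical modulus of smoothness of $g^*$, written in primal form.

**Lemma 1.**

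(a) $\omega_g(t)=\sup_U\{\sqrt t\,\mathbb E\langle Z,U\rangle-\mathbb Eg(U)+g(\mathbb EU)\}$, where $U$ ranges over measurable functions of $Z$ with finitely many values in $\operatorname{dom}g$.

(b) $\omega_g$ is nonnegative, nondecreasing and subadditive. If $q$ and $g+q$ are CCP, then $\omega_{g+q}\le\omega_g$.

(c) $\omega_g(t)\le W\sqrt t$, with equality for indicator functions. If $R_{\operatorname{dom}g}\le R$, then $W\le R\sqrt{\operatorname{tr}\Sigma}$ and $\rho_g(r)\le rR$. If $g$ is $\gamma$-strongly convex, then $\omega_g(t)\le t\operatorname{tr}\Sigma/(2\gamma)$ and $\rho_g(r)\le r^2/(2\gamma)$.

(d) $\rho_g(2r)\le4\rho_g(r)$.

### 2.2 Overview

For a dual stepsize $\eta>0$, set

$$\Gamma_k=k(k+1)(k+2),\qquad a_k=\Gamma_k-\Gamma_{k-1}=3k(k+1),\qquad \alpha_k=\frac{a_k}{\Gamma_k}=\frac3{k+2},$$

$$\beta_k=\frac{2\alpha_k}{1+\alpha_k}=\frac6{k+5},\qquad \theta_k=\frac{a_{k-1}}{a_k},\qquad \mu_k=\frac1{\sqrt k},\qquad c_k=L\alpha_k^2+\eta B^2\alpha_k.$$

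**Algorithm 1.** Choose $x^0\in\operatorname{dom}g$ and $y^0\in\operatorname{dom}h^*$. Put $x^{-1}=\bar x^0=x^0$, $\bar y^0=y^0$ and $s^0=0$. For $k=1,2,\dots$:

1. Draw a fresh $\xi^k$ and set $v^k=\nabla F(\tilde x^k,\xi^k)$, where $\tilde x^k=(1-\alpha_k)\bar x^{k-1}+\alpha_kx^{k-1}$.
2. Set $z^k=x^{k-1}+\theta_k(x^{k-1}-x^{k-2})$ and
$$y^k=\operatorname{prox}_{\eta h^*}\big(\theta_ky^{k-1}+(1-\theta_k)y^0+\eta Az^k\big).$$
3. **Option I.** Set $s^k=(1-\beta_k)s^{k-1}-\beta_k(v^k+A^Ty^k)$ and
$$U_k(Z)=\operatorname{prox}_{g/\lambda_k}\big(x^0+(s^k+\mu_kZ)/\lambda_k\big).$$
Let $x^k$ be the average of $U_k$ over $k$ fresh independent copies of $Z$.

   **Option II.** Set $x^k=\operatorname{prox}_{\tau_kg}\big(x^{k-1}-\tau_k(v^k+A^Ty^k)\big)$.
4. Set $(\bar x^k,\bar y^k)=(1-\alpha_k)(\bar x^{k-1},\bar y^{k-1})+\alpha_k(x^k,y^k)$.

Several ingredients are borrowed. Steps 1, 2 and 4 follow the accelerated primal-dual scheme of [3], with anchoring as in [16]. Option I combines dual averaging [17] with the perturbed leader [18], viewed as Gaussian smoothing as in [19]. Parallel averages of perturbed responses appear in [20, 21]. The auxiliary sequences in our proofs adapt a device from [8].

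The new feature is that the perturbation matches the noise in shape and scale. The cost of the perturbation and the cost of the noise are then both controlled by $\omega_g$.

### 2.3 Choice of parameters

**Option I ($K$ may be unknown).** Take any sequence such that

$$\lambda_k\ge16c_k,\qquad \lambda_k\text{ is nonincreasing},\qquad a_k\lambda_k\text{ is nondecreasing}.\tag{3}$$

For example, $\lambda_k=16c_k$ qualifies.

**Option II ($K$ is known).** Take any positive number $\rho\ge\rho_g(\sigma/\sqrt K)$ and set

$$\gamma=\frac{\sigma^2}{8K\rho},\qquad \tau_k=\frac{a_k}{\Gamma_Kc_K+\gamma\Gamma_{k-1}/2}.\tag{4}$$

## 3 Convergence Analysis

### 3.1 Preliminaries

Write $\varepsilon=\nabla F(x,\xi)-\nabla f(x)$. The following conditions are imposed at every $x\in\operatorname{dom}g$. The first is the noise assumption of [1], and holds throughout.

**Assumption 1.** $\mathbb E\varepsilon=0$ and $\mathbb E\|\varepsilon\|^2\le\sigma^2$, where $\sigma>0$.

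Let $|\varepsilon|_\Sigma^2=\varepsilon^T\Sigma^\dagger\varepsilon$ on the range of $\Sigma$, and $|\varepsilon|_\Sigma=\infty$ elsewhere.

**Assumption 2.** The matrix $\Sigma$ and numbers $\varsigma_k\in[0,\sigma]$ satisfy one of the following.

(a) $\mathbb E[\varepsilon\varepsilon^T\mathbf 1\{|\varepsilon|_\Sigma<\infty\}]\preceq\Sigma$, and $\mathbb E\big[\|\varepsilon\|^2e^{-k/(288|\varepsilon|_\Sigma^2)}\big]\le\varsigma_k^2$ for all $k$.

(b) The noise is Gaussian-dominated, meaning $\mathbb E\varphi(\varepsilon)\le\mathbb E\varphi(Z)$ for all convex $\varphi:\mathbb R^d\to\mathbb R$. In this case $\varsigma_k=0$.

Assumption 2 excludes no problem. Condition (a) always holds with $\varsigma_k=\sigma$, both for $\Sigma=0$ and for any upper bound $\Sigma$ on the covariance.

Condition (b) covers Gaussian noise. By a theorem of van Handel [22], it also holds with $\Sigma=C\Sigma_0$, for an absolute constant $C$, whenever $\mathbb Ee^{\langle v,\varepsilon\rangle}\le e^{v^T\Sigma_0v/2}$ for all $v$. Our proofs do not use that theorem.

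### 3.2 Bounded covariance

**Theorem 1.** *Under Assumption 2, run Option I with (3), and let $g_K=g+\frac{\lambda_K}2\|\cdot-x^0\|^2$. For every $K\ge1$ and all bounded $X,Y$,*

$$\mathbb E\,G_{X,Y}(\bar x^K,\bar y^K)\le\lambda_KR_X^2+\frac{\alpha_K}{2\eta}R_Y^2+462\,\omega_{g_K}(1/K)+\frac{90}{K^3}\sum_{k=1}^K\frac{(k+1)\varsigma_k^2}{\lambda_k}.$$

**Corollary 1.** *Fix $R,R_y>0$ and let $\bar\varsigma_k=\sup_j\varsigma_j\min\{1,j/k\}$. Choose $\eta=R_y/(BR)$ and $\lambda_k=16c_k+\bar\varsigma_k/(R\sqrt k)$. If $R_X\le R$ and $R_Y\le R_y$, then for every $K$,*

$$\mathbb E\,G_{X,Y}(\bar x^K,\bar y^K)=O\Big(\frac{LR^2}{K^2}+\frac{BRR_y}K+\omega_g(1/K)+\frac{\bar\varsigma_KR}{\sqrt K}\Big).\tag{5}$$

*Remark 1.* With $\Sigma=0$ and $\varsigma_k=\sigma$, the modulus vanishes and one proximal evaluation per iteration suffices. Then (5) is (2), for unknown $K$ and arbitrary domains.

*Remark 2.* Suppose $\Sigma$ bounds the covariance. The last term of (5) can then be taken as follows.

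- It is $o(1/\sqrt K)$ if $\|\varepsilon\|^2$ is uniformly integrable over $x$.
- It is $O(R\sqrt V/K)$ if $\mathbb E[\|\varepsilon\|^2|\varepsilon|_\Sigma^2]\le V$, because $e^{-t}\le1/t$.
- It is zero under Assumption 2(b).

The next result reuses one set of perturbations, so that it stays within the oracle budget of [1].

**Theorem 2.** *Let Assumption 2(b) hold. Suppose $\operatorname{dom}g$ and $\operatorname{dom}h^*$ have radii at most $R,R_y>0$ about $x^0,y^0$, and that $W>0$. Put $Q=R^2\operatorname{tr}\Sigma/W^2$, and let the budget $n$ satisfy*

$$n\ge M:=\Big\lceil Qd\log\Big(1+\frac{6Qn^2R(LR+BR_y+\sqrt{\operatorname{tr}\Sigma})}W\Big)\Big\rceil.$$

*Run $K=\lfloor n/M\rfloor$ iterations of Option I with $\eta=R_y/(BR)$ and $\lambda_k=16c_k+W/(R^2\sqrt{Mk})$, making two changes. Let $v^k$ average $M$ independent stochastic gradients. Let $x^k$ average $U_k$ over $M$ independent $N(0,\Sigma/M)$ vectors drawn once at the start. Then each oracle is called at most $n$ times, and*

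$$\mathbb E\,G(\bar x^K,\bar y^K)=O\Big(\frac{LR^2M^2}{n^2}+\frac{BRR_yM}n+\frac W{\sqrt n}\Big).$$

### 3.3 Bounded variance

**Theorem 3.** *Under Assumption 1 alone, Option II with (4) satisfies, for all bounded $X,Y$,*

$$\mathbb E\,G_{X,Y}(\bar x^K,\bar y^K)\le\frac{c_K}2R_X^2+\frac{\alpha_K}{2\eta}R_Y^2+218\rho.$$

*Remark 3.* With $\eta=R_y/(BR)$, this is (2) with $\rho_g(\sigma/\sqrt K)$ in place of $\sigma R/\sqrt K$. By Lemma 1(c), it recovers the noise terms of both theorems in [1].

The new term is $o(1/\sqrt K)$ whenever $g$ is continuous and strictly convex on a compact domain. Indeed, for each $\delta>0$, $J$ is then bounded away from zero on pairs at distance at least $\delta$. Hence $\rho_g(r)\le r\delta/2$ for small $r$.

### 3.4 Lower bounds

**Theorem 4.** *Fix any CCP $g$ with bounded domain, and $B,R_y>0$. Consider any randomized method that knows $g,h,A$, draws at most $K$ stochastic gradients, and returns a point of $\operatorname{dom}g\times\operatorname{dom}h^*$. Let the suprema below range over instances with this $g$, linear $f$, $A=BI$, and $\operatorname{dom}h^*=\{\|y\|\le R_y\}$.*

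*(i) If the noise is $N(0,\Sigma)$ and $\operatorname{tr}\Sigma\le KB^2R_y^2$, then $\sup\mathbb EG\ge\frac14\omega_g(1/K)$.*

*(ii) If the noise may be any centered Gaussian with total variance $\sigma^2\le KB^2R_y^2$, then $\sup\mathbb EG\ge\frac18\rho_g(\sigma/\sqrt K)$.*

Thus, for each such $g$, the minimax gap equals the relevant modulus up to an absolute factor and an additive $O(LR^2/K^2+BRR_y/K)$. The modulus is $\omega_g(1/K)$ under Assumption 2(b), and $\rho_g(\sigma/\sqrt K)$ under Assumption 1.

## 4 Extensions

### 4.1 Constrained Saddle-Point Problems

Closed convex constraints are handled by adding their indicators to $g$ and $h^*$, provided the resulting proximal maps are available. By Lemma 1(b), this cannot increase $\omega_g$. By Lemma 1(c), $W$ becomes the width of the constrained domain.

### 4.2 Multiple Nonsmooth Terms

For a sum $\sum_ih_i(A_ix)$, stack the matrices and let $h$ be the separable sum of the $h_i$. Step 2 splits across blocks, and $B^2\le\sum_i\|A_i\|^2$. The noise terms do not depend on the number of blocks.

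## 5 Applications

**Sparse noise on the $\ell_1$ ball.** Let $\operatorname{dom}g$ be the unit $\ell_1$ ball, as in a constrained fused lasso, and let $x^0=0$. Suppose $\varepsilon$ is uniform on $\{\pm\sigma e_i\}_{i\le d}$. Then $\Sigma=\sigma^2I/d$ and $|\varepsilon|^2_\Sigma=d$, so $W\le\sigma\sqrt{2\log(2d)/d}$ and $\bar\varsigma_K=O(\sigma d/K)$. For $K\ge d^{3/2}$, the two noise terms in (5) total

$$O\Big(\sigma\sqrt{\frac{\log(2d)}{dK}}\Big).$$

Bound (2) gives $\sigma/\sqrt K$, which corresponds to a factor of order $d/\log(2d)$ more samples. Changing the norm does not help the standard mirror-descent bound. In any norm, the diameter times the dual norm of $\varepsilon$ is at least $\sup_{u,u'}\langle\varepsilon,u-u'\rangle=2\sigma$.

**Entropic regularization.** Let $g(x)=\gamma\sum_ix_i\log x_i$ on the simplex, so that $g^*(s)=\gamma\log\sum_ie^{s_i/\gamma}$. Jensen's inequality gives $\omega_g(1/K)\le\max_i\Sigma_{ii}/(2\gamma K)$. Euclidean strong convexity would give $\operatorname{tr}\Sigma$ in place of $\max_i\Sigma_{ii}$.

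## Supplemental Material

Put $\Delta_k=x^k-x^{k-1}$, $\varepsilon^k=v^k-\nabla f(\tilde x^k)$ and $D_k=\nabla f(\tilde x^k)+A^Ty^k$. Call a quantity *predictable* at step $k$ if it is determined before $\xi^k$ is drawn. The vectors $\tilde x^k$, $y^k$ and $D_k$ are predictable. All iterates are square integrable, because proximal maps and $\nabla f$ are Lipschitz.

### S-1 Proof of Lemma 1

(a) Choose $(u_i,g(u_i))_{i\ge1}$ dense in the graph of $g$, so that $g^*=\sup_i[\langle\cdot,u_i\rangle-g(u_i)]$. Maximize over the first $n$ indices and apply monotone convergence. Together with the Fenchel–Young inequality, this gives

$$T_tg^*(s)=\sup_U\mathbb E[\langle s+\sqrt tZ,U\rangle-g(U)].$$

Subtract $g^*(s)$ and maximize over $s$, using $g^{**}=g$.

(b) Constant $U$ gives $\omega_g\ge0$. Only variables with $\mathbb E\langle Z,U\rangle\ge0$ matter in (a), so $\omega_g$ is nondecreasing. Subadditivity follows from $T_{t+t'}=T_tT_{t'}$ and $T_tg^*\le g^*+\omega_g(t)$. Adding $q$ can only shrink the domain and increase $\mathbb Eg(U)-g(\mathbb EU)$.

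(c) The bound $W\sqrt t$ follows from (a) and Jensen's inequality. For an indicator it is attained at $s=0$. The two radius bounds follow from the Cauchy–Schwarz and triangle inequalities. Under strong convexity, use $\mathbb Eg(U)-g(\mathbb EU)\ge\frac\gamma2\operatorname{Var}U$ and $J\ge\frac\gamma8\|u-u'\|^2$, and maximize the resulting quadratics.

(d) For equally spaced points $u_0,\dots,u_4$ on a segment,

$$J(u_0,u_4)=J(u_0,u_2)+2J(u_1,u_3)+J(u_2,u_4)\ge r\|u_0-u_4\|-4\rho_g(r).\qquad\square$$

### S-2 A deterministic inequality

**Lemma S-1.** *However the points $x^k\in\operatorname{dom}g$ are chosen, all $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}h^*$ satisfy*

$$\Gamma_K[\mathcal L(\bar x^K,y)-\mathcal L(x,\bar y^K)]\le\sum_{k=1}^Ka_k[\langle D_k,x^k-x\rangle+g(x^k)-g(x)]+\frac{a_K}{2\eta}\|y-y^0\|^2+\frac12\sum_{k=1}^K\Gamma_kc_k\|\Delta_k\|^2.$$

*Proof.* Since $\bar x^k-\tilde x^k=\alpha_k\Delta_k$, smoothness and convexity give

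$$\Gamma_kf(\bar x^k)\le\Gamma_{k-1}f(\bar x^{k-1})+a_k[f(x)+\langle\nabla f(\tilde x^k),x^k-x\rangle]+\tfrac12\Gamma_kL\alpha_k^2\|\Delta_k\|^2.$$

Sum over $k$ and apply Jensen's inequality to $g$ and $h^*$. It remains to prove

$$\sum_ka_k[\langle Ax^k,y-y^k\rangle+h^*(y^k)-h^*(y)]\le\frac{a_K}{2\eta}\|y-y^0\|^2+\frac{\eta B^2}2\sum_ka_k\|\Delta_k\|^2.\tag{S1}$$

The point $y^k$ minimizes

$$a_k[h^*-\langle Az^k,\cdot\rangle]+\frac{a_{k-1}}{2\eta}\|\cdot-y^{k-1}\|^2+\frac{a_k-a_{k-1}}{2\eta}\|\cdot-y^0\|^2.$$

By strong convexity, $a_k[\langle Az^k,y-y^k\rangle+h^*(y^k)-h^*(y)]$ is therefore at most

$$\frac{a_{k-1}}{2\eta}\big(\|y-y^{k-1}\|^2-\|y^k-y^{k-1}\|^2\big)-\frac{a_k}{2\eta}\|y-y^k\|^2+\frac{a_k-a_{k-1}}{2\eta}\|y-y^0\|^2.$$

Also, $a_k\langle A(x^k-z^k),y-y^k\rangle$ equals

$$a_k\langle A\Delta_k,y-y^k\rangle-a_{k-1}\langle A\Delta_{k-1},y-y^{k-1}\rangle+a_{k-1}\langle A\Delta_{k-1},y^k-y^{k-1}\rangle.$$

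Add these two expressions and telescope, using $a_0=0$. Bound each remaining inner product by $\langle A\Delta,v\rangle\le\frac{\eta B^2}2\|\Delta\|^2+\frac1{2\eta}\|v\|^2$. This gives (S1). $\square$

### S-3 The smoothed potential

Fix $K$ and write $\omega_k=\omega_{g_K}(1/k)$, which is finite by Lemma 1(c). For $p=(s,\mu,\lambda)$ with $\lambda>0$, define

$$\ell(p;u)=\langle s+\mu Z,u\rangle-g(u)-\tfrac\lambda2\|u-x^0\|^2,\qquad \Phi(p)=\mathbb E_Z\max_u\ell(p;u).$$

The function $\Phi$ is jointly convex in $p$. It equals $T_{\mu^2}\varphi(s)$, where $\varphi=(g+\frac\lambda2\|\cdot-x^0\|^2)^*$ has a $(1/\lambda)$-Lipschitz gradient. For $\lambda\ge\lambda_K$, Lemma 1(b) gives

$$T_t\varphi\le\varphi+\omega_{g_K}(t).\tag{S2}$$

**Lemma S-2.** *Let $k\le K$, $\lambda\ge\lambda_k$ and $s\in\mathbb R^d$.*

*(i) The variable $U=\nabla\varphi(s+\mu_kZ)$ satisfies $\lambda\operatorname{Var}U\le\mu_k\mathbb E\langle Z,U\rangle\le3\omega_k$.*

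*(ii) If $\mu\ge\mu_k$ and $|c|\le12/k$, then*

$$\mathbb E_\varepsilon\Phi(s+c\varepsilon,\mu,\lambda)-\Phi(s,\mu,\lambda)\le c^2\kappa_k,\qquad \kappa_k:=5k\omega_k+\varsigma_k^2/\lambda_k.$$

*Proof.* Put $t=1/k$.

(i) For an independent copy $(Z',U')$, cocoercivity gives $\lambda\|U-U'\|^2\le\mu_k\langle Z-Z',U-U'\rangle$. Taking expectations proves the first inequality. By convexity,

$$\mu_k\langle Z,U\rangle\le\varphi(s+2\mu_kZ)-\varphi(s+\mu_kZ).$$

The right side has mean $T_t(T_{3t}\varphi-\varphi)(s)$. This is at most $3\omega_k$ by (S2) and subadditivity.

(ii) Since $T_{\mu^2}=T_{\mu^2-t}T_t$, it suffices to treat $\mu=\mu_k$. We may also assume that $\varphi$ is smooth. Indeed, convolution with a symmetric compactly supported mollifier preserves convexity, (S2) and the Lipschitz bound on the gradient, and it approximates $\varphi$ uniformly.

Let $H(s)=\nabla^2T_t\varphi(s)\succeq0$. Gaussian integration by parts and the argument for (i) give

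$$\operatorname{tr}(\Sigma H(s))=k\,\mu_k\mathbb E\langle Z,\nabla\varphi(s+\mu_kZ)\rangle\le3k\omega_k\quad\text{for all }s.\tag{S3}$$

Under Assumption 2(b), the increment to be bounded is at most

$$T_{t+c^2}\varphi(s)-T_t\varphi(s)=\frac12\int_0^{c^2}T_r[\operatorname{tr}(\Sigma H)](s)\,dr\le\frac32c^2k\omega_k.\tag{S4}$$

Under Assumption 2(a), Taylor's formula and $\mathbb E\varepsilon=0$ show that the increment equals

$$c^2\int_0^1(1-r)\,\mathbb E_\varepsilon\big[\varepsilon^TH(s+rc\varepsilon)\varepsilon\big]\,dr.\tag{S5}$$

Fix $\varepsilon$ in the range of $\Sigma$, with $rc\varepsilon\ne0$. The law of $rc\varepsilon+\mu_kZ$ has a density $\Lambda$ with respect to the law of $\mu_kZ$. Under the latter law, $\log\Lambda\sim N(-b/2,b)$, where

$$b=kr^2c^2|\varepsilon|_\Sigma^2\le144|\varepsilon|^2_\Sigma/k.$$

Consequently,

$$\mathbb E[\Lambda\mathbf 1\{\Lambda>e\}]\le e^{-1/b}\,\mathbb E\Lambda^{1+1/b}=\sqrt e\,e^{-1/(2b)}.$$

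Split the expectation defining $H(s+rc\varepsilon)$ according to whether $\Lambda\le e$. Since $0\preceq\nabla^2\varphi\preceq I/\lambda$,

$$\varepsilon^TH(s+rc\varepsilon)\varepsilon\le e\,\varepsilon^TH(s)\varepsilon+\frac{\sqrt e}\lambda\|\varepsilon\|^2e^{-k/(288|\varepsilon|_\Sigma^2)}.$$

For $\varepsilon$ outside the range of $\Sigma$, the second term alone is an upper bound. By (S3), the quantity (S5) is thus at most $\frac{c^2}2(3ek\omega_k+\sqrt e\,\varsigma_k^2/\lambda)\le c^2\kappa_k$. $\square$

### S-4 Proofs of Theorem 1 and Corollary 1

Put $p_k=(s^k,\mu_k,\lambda_k)$ and $u^k=\mathbb E_ZU_k=\nabla_s\Phi(p_k)$, with $U_0=u^0=x^0$. We abbreviate $\alpha=\alpha_k$ and $\beta=\beta_k$. Terms multiplied by $1-\alpha_1=0$ are omitted.

**Step 1: an auxiliary sequence.** Define

$$\hat p_k=(\hat s^k,\hat\mu_k,\hat\lambda_k)=(1-\alpha)\hat p_{k-1}+\alpha p_k+(2\alpha\varepsilon^k,0,0),\qquad \Psi_k=\tfrac12[\Phi(p_k)+\Phi(\hat p_k)].$$

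The update of $s^k$ can be written as

$$(1+\alpha)s^k=(1-\alpha)s^{k-1}-2\alpha(D_k+\varepsilon^k).\tag{S6}$$

The noise therefore cancels in $s^k+\hat s^k$, and

$$\tfrac12(s^k+\hat s^k)=-\Gamma_k^{-1}\sum_{j\le k}a_jD_j.$$

The numbers $\hat\mu_k,\hat\lambda_k$ are weighted averages of $\mu_j,\lambda_j$ over $j\le k$, so $\hat\mu_k\ge\mu_k$ and $\hat\lambda_k\ge\lambda_k$. By (3), $\hat\lambda_K\le Ka_K\lambda_K/\Gamma_K\le3\lambda_K$. Joint convexity of $\Phi$ now gives, simultaneously for all $x$,

$$-\frac1{\Gamma_K}\sum_ka_k\langle D_k,x\rangle-g(x)-\lambda_K\|x-x^0\|^2\le\Phi\Big(\frac{p_K+\hat p_K}2\Big)\le\Psi_K.\tag{S7}$$

**Step 2: the main sequence.** By (S6), for every $u\in\operatorname{dom}g$,

$$\begin{aligned}(1+\alpha)\ell(p_k;u)={}&(1-\alpha)\ell(p_{k-1};u)-2\alpha[\langle D_k+\varepsilon^k,u\rangle+g(u)]\\&+[(1+\alpha)\mu_k-(1-\alpha)\mu_{k-1}]\langle Z,u\rangle\\&-\tfrac12[(1+\alpha)\lambda_k-(1-\alpha)\lambda_{k-1}]\|u-x^0\|^2.\end{aligned}$$

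The last two brackets are nonnegative, because $a_k\mu_k$ and $a_k\lambda_k$ are nondecreasing and $\frac{1-\alpha}{1+\alpha}\le\theta_k$. The first of them is at most $2\alpha\mu_k$.

Take $u=U_k(Z)$, the maximizer of $\ell(p_k;\cdot)$. For $k\ge2$, strong concavity gives

$$\ell(p_{k-1};U_k)\le\ell(p_{k-1};U_{k-1})-\tfrac{\lambda_{k-1}}2\|U_k-U_{k-1}\|^2,$$

and $(1-\alpha)\lambda_{k-1}\ge\lambda_k/4$. For $k=1$, the last term of the identity is $-\lambda_1\|U_1-U_0\|^2$. In both cases, averaging over $Z$ and using Lemma S-2(i) yields

$$(1+\alpha)\Phi(p_k)\le(1-\alpha)\Phi(p_{k-1})-2\alpha[\langle D_k+\varepsilon^k,u^k\rangle+\mathbb E_Zg(U_k)]+6\alpha\omega_k-\tfrac{\lambda_k}8\|u^k-u^{k-1}\|^2.\tag{S8}$$

Here $g(U_k)$ is integrable, since the maximum of $\ell$ has at most quadratic growth in $s^k+\mu_kZ$.

**Step 3: the gradient noise.** Let $\delta=(\beta\varepsilon^k,0,0)$. Because $(2-\beta)\alpha=\beta$, the points

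$$p_k^\circ=p_k+\delta,\qquad \hat p_k^\circ=\hat p_k-\delta=(1-\alpha)\hat p_{k-1}+\alpha p_k^\circ$$

are predictable. Jensen's inequality gives $\mathbb E\Phi(p_k^\circ)\le\mathbb E\Phi(p_k)$. Since $2\beta\le12/k$, Lemma S-2(ii) applies at both points. With convexity, it gives

$$\mathbb E\Phi(\hat p_k)\le(1-\alpha)\mathbb E\Phi(\hat p_{k-1})+\alpha\mathbb E\Phi(p_k)+\beta^2\kappa_k,$$

$$-\beta\,\mathbb E\langle\varepsilon^k,u^k\rangle\le\mathbb E[\Phi(p_k^\circ-2\delta)-\Phi(p_k)]\le4\beta^2\kappa_k.$$

Combine these with (S8) and multiply by $\Gamma_k/2$. The coefficient of $\kappa_k$ is

$$a_k\Big(4\beta+\frac{\beta^2}{2\alpha}\Big)\le5\beta a_k\le\frac{30a_k}k.$$

Given the past and $\xi^k$, the point $x^k$ has mean $u^k$, and $g(x^k)$ has mean at most $\mathbb E_Zg(U_k)$. Hence

$$\mathbb E\big[\Gamma_k\Psi_k-\Gamma_{k-1}\Psi_{k-1}+a_k(\langle D_k,x^k\rangle+g(x^k))\big]\le a_k\Big(3\omega_k+\frac{30\kappa_k}k\Big)-\frac{\Gamma_k\lambda_k}{16}\mathbb E\|u^k-u^{k-1}\|^2.\tag{S9}$$

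**Step 4: the sampling error.** Let $e_k=x^k-u^k$, so $e_0=0$. This error is conditionally centered, and Lemma S-2(i) gives $\lambda_k\mathbb E\|e_k\|^2\le3\omega_k/k$. Thus

$$\mathbb E\|\Delta_k\|^2\le2\mathbb E\|u^k-u^{k-1}\|^2+\mathbb E\|e_k\|^2+2\mathbb E\|e_{k-1}\|^2.$$

For $k\ge2$ we have $\omega_{k-1}\le2\omega_k$, so $\lambda_k\mathbb E\|e_{k-1}\|^2\le12\omega_k/k$. Using $c_k\le\lambda_k/16$ and $\Gamma_k/k\le a_k$, we obtain

$$\tfrac12\Gamma_kc_k\mathbb E\|\Delta_k\|^2\le\frac{\Gamma_k\lambda_k}{16}\mathbb E\|u^k-u^{k-1}\|^2+a_k\omega_k.\tag{S10}$$

**Step 5: summation.** Insert (S7) into Lemma S-1, take the supremum over $X\times Y$, and then take expectations. By (S9) and (S10),

$$\mathbb EG_{X,Y}\le\lambda_KR_X^2+\frac{\alpha_K}{2\eta}R_Y^2+\frac1{\Gamma_K}\sum_ka_k\Big(154\,\omega_k+\frac{30\varsigma_k^2}{k\lambda_k}\Big).$$

Subadditivity gives $\omega_k\le(2K/k)\omega_K$. Hence $\sum_ka_k\omega_k\le3K^2(K+3)\omega_K\le3\Gamma_K\omega_K$. Since $a_k/k=3(k+1)$ and $\Gamma_K\ge K^3$, Theorem 1 follows.

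For Corollary 1, note that $\bar\varsigma_k\ge\varsigma_k$, that $\bar\varsigma_k$ is nonincreasing, and that $k\bar\varsigma_k$ is nondecreasing. Thus (3) holds. The last term of Theorem 1 is at most

$$\frac{180R}{K^3}\sum_k\sqrt k\,(k\bar\varsigma_k)\le\frac{180R\bar\varsigma_K}{\sqrt K}.$$

Finally, $\omega_{g_K}\le\omega_g$ by Lemma 1(b). $\square$

### S-5 Proof of Theorem 2

Convex domination is preserved by independent sums, so the batch noise satisfies Assumption 2(b) with $\Sigma/M$. Rename $\Sigma/M$ as $\Sigma$ and $W/\sqrt M$ as $W$. This leaves $Q$ unchanged, and now $\lambda_k=16c_k+W/(R^2\sqrt k)$. Put $S=LR+BR_y+\sqrt{\operatorname{tr}\Sigma}$. Since $K^2\sqrt M\le n^2$,

$$M\ge Qd\log(1+6QK^2RS/W).\tag{S11}$$

As $K\ge n/(2M)$, it suffices to prove the bound $O(LR^2/K^2+BRR_y/K+W/\sqrt K)$.

Repeat Section S-4 with $\mathbb E_Z$ replaced by the average over the fixed vectors $Z_1,\dots,Z_M$. The operator $T_t$ still denotes Gaussian smoothing. Now $x^k=u^k$, so there is no sampling error. The law of $Z$ was used in three other places.

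First, (S7) gains the term $\frac12(\mu_K+\hat\mu_K)\sup_{x\in\operatorname{dom}g}\langle-\frac1M\sum_iZ_i,x\rangle$. Its mean is at most $2W/\sqrt K$, because $\hat\mu_K\le3\mu_K$.

Second, $\frac1M\sum_i\langle Z_i,U_k(Z_i)\rangle$ has mean at most $W$. So (S8) holds in expectation with $W/\sqrt k$ in place of $3\omega_k$.

Third, we need Lemma S-2(ii), in expectation, at the two predictable points of Step 3. These points now depend on the $Z_i$. Let $(s,\mu,\lambda)$ be one of them, with its coefficient $c\in\{\beta_k,-2\beta_k\}$. The parameters $\mu,\lambda,c$ are deterministic. By domination, the conditional increment is at most

$$\psi_M(s)=\frac1M\sum_i\psi(s+\mu Z_i),\qquad \psi=T_{c^2}\varphi-\varphi.$$

Put $\zeta=c^2W\sqrt k$, so that $\zeta\ge W/K^2$. The function $\psi$ has three properties:

- It is $2R$-Lipschitz, since $\nabla\varphi$ takes values in $\operatorname{dom}g$.
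- It satisfies $0\le\psi\le c^2\operatorname{tr}\Sigma/(2\lambda_k)\le b:=Q\zeta/2$.
- For each fixed $s'$, we have $\mathbb E\psi(s'+\mu Z)\le3\zeta/2$, by (S4) and $\omega_k\le W/\sqrt k$.

Let $\mathcal B$ be the ball of radius $3QS$ about $s_c=-\nabla f(x^0)-A^Ty^0$. It has a $(\zeta/R)$-net $\mathcal N$ with at most $(1+6QSR/\zeta)^d$ points, so $\log|\mathcal N|\le M/Q$ by (S11). The inequality $e^t\le1+(e-1)t$ on $[0,1]$ and independence give

$$\mathbb E\max_{s'\in\mathcal N}\psi_M(s')\le\frac bM\log\sum_{s'\in\mathcal N}\mathbb Ee^{M\psi_M(s')/b}\le\frac\zeta2+\frac32(e-1)\zeta.$$

Passing from $\mathcal N$ to $\mathcal B$ costs at most $2\zeta$.

The first component of $p_k^\circ$ is a convex combination of $-D_k$ and the vectors $-(D_j+\varepsilon^j)$ with $j<k$. Its mean distance from $s_c$ is therefore at most $S$. By the identity for $s^k+\hat s^k$, the corresponding distance for $\hat p_k^\circ$ is at most $3S$. Markov's inequality gives $\mathbb P(s\notin\mathcal B)\le1/Q$, so this event contributes at most $b/Q=\zeta/2$.

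Altogether $\mathbb E\psi_M(s)\le6\zeta$, and Step 3 holds with $\kappa_k=6W\sqrt k$. The error in (S9) is then at most $181a_kW/\sqrt k$. Summing, with $\sum_ka_k/\sqrt k\le3\Gamma_K/\sqrt K$, completes the proof. $\square$

### S-6 Proof of Theorem 3

Put $r=\sigma/\sqrt K$. For $u,x\in\operatorname{dom}g$, let $\zeta=r\|x-u\|/(4\rho)$. By Lemma 1(d), $J(u,x)\ge\rho(2^{j+1}\zeta-4^j)$ for all integers $j\ge0$. If $\zeta\ge1$, choose $2^j\in(\zeta/2,\zeta]$. Otherwise use $J\ge0$. In both cases,

$$J(u,x)\ge\tfrac12\rho\zeta^2-\rho=\tfrac\gamma4\|x-u\|^2-\rho.$$

For $q\in\partial g(u)$, the subgradient inequality at the midpoint then gives

$$g(x)-g(u)-\langle q,x-u\rangle\ge2J(u,x)\ge\tfrac\gamma2\|x-u\|^2-2\rho.$$

Apply this with $u=x^k$ and the subgradient supplied by the proximal step. With $P_k=a_k/\tau_k$,

$$a_k[\langle D_k+\varepsilon^k,x^k-x\rangle+g(x^k)-g(x)]\le\frac{P_k}2\big(\|x-x^{k-1}\|^2-\|\Delta_k\|^2\big)-\frac{P_k+\gamma a_k}2\|x-x^k\|^2+2a_k\rho.$$

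We have $P_{k+1}=P_k+\gamma a_k/2$ and $\Gamma_kc_k\le\Gamma_Kc_K=P_1$ for $k\le K$. Summation and Lemma S-1 give

$$\Gamma_KG_{X,Y}\le\frac{P_1}2R_X^2+\frac{a_K}{2\eta}R_Y^2+2\Gamma_K\rho+\max S_K-\frac\gamma4\sum_k\Gamma_{k-1}\|\Delta_k\|^2,$$

where

$$S_k(x)=\sum_{j\le k}a_j\Big[\langle\varepsilon^j,x-x^j\rangle-\frac\gamma4\|x-x^j\|^2\Big].$$

Let $\hat x^k$ maximize this quadratic over $\mathbb R^d$. Then $\max S_1=6\|\varepsilon^1\|^2/\gamma$. For $k\ge2$,

$$S_k(x)\le\max S_{k-1}-\frac{\gamma\Gamma_{k-1}}4\|x-\hat x^{k-1}\|^2+a_k\big\langle\varepsilon^k,(x-\hat x^{k-1})+(\hat x^{k-1}-x^{k-1})-\Delta_k\big\rangle.$$

The middle vector in the inner product is predictable, so its contribution has mean zero. Young's inequality for the other two gives

$$\mathbb E\max S_k\le\mathbb E\max S_{k-1}+\frac{2a_k^2\sigma^2}{\gamma\Gamma_{k-1}}+\frac{\gamma\Gamma_{k-1}}4\mathbb E\|\Delta_k\|^2.$$

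The terms in $\Delta_k$ cancel against those above. Since $a_k^2/\Gamma_{k-1}\le27k$, the remaining terms total at most $27K(K+1)\sigma^2/\gamma\le216\Gamma_K\rho$. $\square$

### S-7 Proof of Theorem 4

(i) Put $t=1/(2K)$. The functions $g^*$ and $T_tg^*$ are finite and convex, because $\operatorname{dom}g$ is bounded. Fix $s\in\mathbb R^d$ and $u\in\partial(T_tg^*)(s)$. Consider the instances

$$F(x,\xi)=\langle\vartheta-s+\xi,x\rangle,\qquad \xi\sim N(0,\Sigma),\qquad A=BI,\qquad h(z)=R_y\|z-Bu\|.$$

For $x\in\operatorname{dom}g$ and $\|y\|\le R_y$, their gap is

$$G(x,y)=\langle\vartheta-s,x\rangle+g(x)+BR_y\|x-u\|+g^*(s-\vartheta-By)+\langle By,u\rangle\ge0.$$

Draw $\vartheta\sim N(0,\Sigma/K)$. The observations do not depend on the query points, and we may give the method all $K$ of them. The posterior of $\vartheta$ is then $N(\hat\vartheta,t\Sigma)$, where $\hat\vartheta\sim N(0,t\Sigma)$.

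Condition on the observations and on the method's own randomness. We have

$$g(x)-\langle s,x\rangle\ge-g^*(s),\qquad T_tg^*(s-\hat\vartheta-By)\ge T_tg^*(s)-\langle\hat\vartheta+By,u\rangle.$$

The conditional expected gap is therefore at least

$$T_tg^*(s)-g^*(s)+\langle\hat\vartheta,x-u\rangle+BR_y\|x-u\|.$$

The last two terms have a nonnegative sum when $\|\hat\vartheta\|\le BR_y$. This event has probability at least $1-t\operatorname{tr}\Sigma/(BR_y)^2\ge\frac12$. On its complement we use $G\ge0$. Maximizing over $s$ gives

$$\sup\mathbb EG\ge\tfrac12\,\omega_g\big(1/(2K)\big)\ge\tfrac14\,\omega_g(1/K).\tag{S12}$$

(ii) For distinct $u,u'\in\operatorname{dom}g$, let $v=(u-u')/\|u-u'\|$ and $\Sigma=\sigma^2vv^T$. In Lemma 1(a), take $U=u$ when $\langle Z,v\rangle>0$ and $U=u'$ otherwise. This gives

$$\omega_g\big(1/(2K)\big)\ge\frac{\sigma}{2\sqrt{\pi K}}\|u-u'\|-J(u,u').$$

Maximize over $u,u'$. The first inequality of (S12), the bound $\pi\le4$ and Lemma 1(d) yield

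$$\sup\mathbb EG\ge\tfrac12\,\rho_g\big(\sigma/\sqrt{\pi K}\big)\ge\tfrac18\,\rho_g\big(\sigma/\sqrt K\big).\qquad\square$$
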